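\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Jt}{\widetilde{J}}

\title{A short derivation of the convergence rates of four\\
quasi-Newton methods for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarlebring, Koskela and Mele characterized the convergence of four
quasi-Newton methods for the holomorphic eigenvalue problem $M(\lambda)v=0$,
among them residual inverse iteration and the method of successive linear
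problems. We give a short proof that uses only Taylor's formula and linear
algebra. As in their work, the iterates are assumed to converge. For the three
methods with a fixed shift, the first-order error matrix is read off from the
limit of the approximate Jacobian matrices, assuming that this limit and $M$
at the shift are invertible. Two of the methods have the same limit, and hence
the same convergence factor. For the method of successive linear problems, one
Taylor expansion gives quadratic convergence at a simple eigenvalue. At a
multiple semisimple eigenvalue it gives quadratic convergence when the vector
error is measured by the distance to the eigenspace. We show that the original
assertion is false in that case without such a qualification, and we correct
one column of an error matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

The convergence factor of an iterative method is usually found by writing the
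method as a fixed point iteration and differentiating. If the method is
implicit, this requires solving for the new iterate first. In this paper we
avoid that step for a family of eigenvalue solvers by working directly with
the implicit equation.

We study the nonlinear eigenvalue problem (NEP) $M(\lambda)v=0$, $v\neq0$,
where $M:\Omega\to\CC^{n\times n}$ is holomorphic on an open set
$\Omega\subset\CC$. For a fixed vector $c\in\CC^n$, the eigenpairs with
$c^Hv=1$ are the zeros of
\[
F(x,\mu):=\begin{bmatrix}M(\mu)x\\ c^Hx-1\end{bmatrix}.
\]
A quasi-Newton method produces pairs $(\mu_k,x_k)\in\Omega\times\CC^n$ with
\begin{equation}\label{eq:QN}
\Jt_k\begin{bmatrix}x_{k+1}-x_k\\ \mu_{k+1}-\mu_k\end{bmatrix}=-F(x_k,\mu_k),
\end{equation}
where $\Jt_k$ stands in for the Jacobian matrix of $F$. Jarlebring, Koskela
and Mele \cite{JKM} proposed the four choices
\begin{align*}
\text{QN1:}\;\;\Jt_k&=
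\begin{bmatrix}M(\sigma)&M'(\sigma)x_0\\ c^H&0\end{bmatrix},&
\text{QN2:}\;\;\Jt_k&=
\begin{bmatrix}M(\sigma)&M'(\mu_k)x_k\\ c^H&0\end{bmatrix},\\
\text{QN3:}\;\;\Jt_k&=
\begin{bmatrix}M(\sigma)&M[\mu_{k+1},\mu_k]x_k\\ c^H&0\end{bmatrix},&
\text{QN4:}\;\;\Jt_k&=
\begin{bmatrix}M(\mu_k)&M'(\mu_k)x_{k+1}\\ c^H&0\end{bmatrix}.
\end{align*}
Here $\sigma=\mu_0$ is the shift, and $M[s,t]=(M(s)-M(t))/(s-t)$ with
$M[t,t]=M'(t)$. The methods QN3 and QN4 are implicit.

The main result of \cite{JKM} identifies QN3 and QN4 with two classical
algorithms and determines the rate of each of the four methods along a
convergent sequence of iterates. It consists of Theorems~2.3, 2.5, 3.1, 3.2,
3.4 and Corollary~3.3 of that paper.\footnote{The numbering, and the
corrections below, refer to the arXiv version of \cite{JKM}. We have not
compared it with the journal version.} We obtain it as follows.
\begin{itemize}
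\item The two identifications come from the same cancellation as in
\cite{JKM}, which we recall (Section~\ref{sec:explicit}).
\item One short lemma gives the error expansions of QN1, QN2 and QN3, provided
that $M(\sigma)$ and $\lim\Jt_k$ are invertible. These are exactly the
conditions under which the formulas in \cite{JKM} are defined. QN2 and QN3
turn out to have the same error matrix, so no comparison of spectra is needed
to see that their convergence factors agree
(Sections~\ref{sec:lemma}--\ref{sec:QN123}).
\item One Taylor expansion shows that, for QN4 at a semisimple eigenvalue, the
eigenvalue error plus the distance to the eigenspace decays quadratically. At
a simple eigenvalue this is quadratic convergence of $(\mu_k,x_k)$
(Section~\ref{sec:QN4}).
\end{itemize}
Two statements of \cite{JKM} are false as printed, and we prove corrected
versions. The last column of the error matrix of QN1 is miscalculated
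(Remark~\ref{rem:A1}). Moreover, at a multiple semisimple eigenvalue the pairs
$(\mu_k,x_k)$ of QN4 need not converge quadratically to their limit. We give
counterexamples, and show that R-quadratic convergence does hold if every
vector iterate is uniquely determined by the eigenvalue iterates
(Section~\ref{sec:semisimple}).

Residual inverse iteration is due to Neumaier \cite{Neumaier}, and the method
of successive linear problems to Ruhe \cite{Ruhe}; see \cite{GT} for a survey.
The convergence factor of the former was found by Jarlebring and Michiels
\cite{JM}, whose analysis goes through the implicitly defined Rayleigh
functional. Effenberger and Kressner \cite{EK} gave another expression for
Hermitian problems, and a contour integral extension of the method was
recently analyzed in \cite{KLRSS}. For Ruhe's method, Jarlebring \cite{J12}
computed convergence factors of the eigenvalue iterates at simple and double
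eigenvalues. Szyld and Xue \cite{SX} proved quadratic convergence of several
Newton-type methods at semisimple eigenvalues, and we follow them in measuring
the error against the whole eigenspace.

The proof in \cite{JKM} has three separate parts. For QN1 and QN2 it
differentiates a fixed point map. For QN3 it imports \cite[Theorem~3.1]{JM}
and compares two spectra. For QN4 it inverts $F$ locally, takes the errors to
decrease monotonically, and applies a theorem on inexact Newton methods
\cite{DES}; the same route is followed in \cite{JU} for eigenvector
nonlinearities. Our proof needs neither imported theorem, no implicit or
inverse function theorem, and no monotonicity. Its ingredients are classical.
Lemma~\ref{lem:main} is the derivative formula of Ortega and Rheinboldt
\cite[Section~10.2]{OR} for Newton-like maps, stated for sequences in the
spirit of Dennis and Mor\'e \cite{DM} so that it covers implicit methods. The
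Taylor expansion in Section~\ref{sec:QN4} is the one from which Ruhe derived
his method.

\section{Explicit forms of the implicit methods}\label{sec:explicit}

For all four methods, the last row of \eqref{eq:QN} says that $c^Hx_{k+1}=1$.
After cancellation, the first block row of QN3 reads
$M(\sigma)(x_{k+1}-x_k)=-M(\mu_{k+1})x_k$. Suppose that $M(\sigma)$ is
invertible and set $w_\sigma^H:=c^HM(\sigma)^{-1}$. If $c^Hx_k=1$, the two
rows together are equivalent to
\begin{equation}\label{eq:RII}
w_\sigma^HM(\mu_{k+1})x_k=0,\qquad
x_{k+1}=x_k-M(\sigma)^{-1}M(\mu_{k+1})x_k.
\end{equation}
This is a step of residual inverse iteration, whose final division by
$c^Hx_{k+1}=1$ has no effect. In QN4 the terms containing $x_k$ cancel, which
leaves
\begin{equation}\label{eq:SLP}
\bigl(M(\mu_k)+(\mu_{k+1}-\mu_k)M'(\mu_k)\bigr)x_{k+1}=0,\qquad c^Hx_{k+1}=1.
\end{equation}
This is the linear eigenvalue problem solved in a step of Ruhe's method. We
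have shown the following.

\begin{theorem}[Equivalences]\label{thm:equiv}
If $M(\sigma)$ is invertible and $c^Hx_0=1$, then QN3 admits the same
sequences as residual inverse iteration \eqref{eq:RII}. QN4 admits the same
sequences as the method of successive linear problems \eqref{eq:SLP}.
\end{theorem}

\section{Local convergence analysis}\label{sec:conv}

Throughout this section, $(\mu_k,x_k)$ satisfies \eqref{eq:QN} and converges
to an eigenpair $(\lambda,v)$ with $\lambda\in\Omega$. In particular $c^Hv=1$.
Norms are Euclidean, and estimates involving $k$ hold as $k\to\infty$. We write
\[
e_k:=\begin{bmatrix}x_k-v\\ \mu_k-\lambda\end{bmatrix},\qquad
J_*:=F'(v,\lambda)=\begin{bmatrix}M(\lambda)&M'(\lambda)v\\ c^H&0\end{bmatrix},
\qquad P:=I-vc^H.
\]
We look for an error matrix $A$ such that
\begin{equation}\label{eq:first}
e_{k+1}=Ae_k+\OO(\|e_k\|^2).
\end{equation}
As in \cite{JKM}, its spectral radius $\rho(A)$ is called the convergence
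factor.

\subsection{A first-order expansion for implicit iterations}\label{sec:lemma}

To first order, only the limit of $\Jt_k$ matters, even if $\Jt_k$ depends on
the new iterate.

\begin{lemma}\label{lem:main}
Suppose that $\Jt_k=L+\OO(\|e_k\|+\|e_{k+1}\|)$ for an invertible matrix $L$.
Then \eqref{eq:first} holds with $A=L^{-1}(L-J_*)$.
\end{lemma}

\begin{proof}
Since $\Jt_k\to L$, the inverses $\Jt_k^{-1}$ exist and are bounded for large
$k$. By \eqref{eq:QN} and Taylor's formula,
\begin{equation}\label{eq:step}
e_{k+1}=e_k-\Jt_k^{-1}\bigl(J_*e_k+\OO(\|e_k\|^2)\bigr).
\end{equation}
Hence $e_{k+1}=\OO(\|e_k\|)$, and the hypothesis now gives
$\Jt_k^{-1}=L^{-1}+\OO(\|e_k\|)$. Substituting this into \eqref{eq:step}
proves the claim.
\end{proof}

\subsection{Convergence factors of QN1, QN2 and QN3}\label{sec:QN123}

Suppose that $M(\sigma)$ is invertible, and let
\[
G:=I-M(\sigma)^{-1}M(\lambda),\qquad
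q_0:=M(\sigma)^{-1}M'(\sigma)x_0,\qquad
q:=M(\sigma)^{-1}M'(\lambda)v.
\]
When the denominators are nonzero, we also set
\[
\alpha_0:=1/c^Hq_0,\qquad Q_0:=I-\alpha_0q_0c^H,\qquad
\alpha:=1/c^Hq,\qquad Q:=I-\alpha qc^H.
\]
The next result makes no assumption on the multiplicity of $\lambda$.

\begin{theorem}[Local convergence of QN1, QN2 and QN3]\label{thm:QN123}
Suppose that $M(\sigma)$ is invertible and that the iterates converge to the
eigenpair $(\lambda,v)$. If $c^Hq_0\neq0$, then QN1 satisfies \eqref{eq:first}
with $A=A_1$. If $c^Hq\neq0$, then both QN2 and QN3 satisfy \eqref{eq:first}
with $A=A_2$, and so have the same convergence factor. Here
\begin{equation}\label{eq:A12}
A_1=\begin{bmatrix}Q_0G&-Q_0q\\ \alpha_0c^HG&1-\alpha_0c^Hq\end{bmatrix},
\qquad
A_2=\begin{bmatrix}QG&0\\ \alpha c^HG&0\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=q_0$ for QN1, and $p=q$ for QN2 and QN3. For large $k$, the matrix
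$M[\mu_{k+1},\mu_k]$ is the mean of $M'$ over the segment from $\mu_k$ to
$\mu_{k+1}$. So in all three cases $\Jt_k=L+\OO(\|e_k\|+\|e_{k+1}\|)$, where
\begin{equation}\label{eq:L}
L=\begin{bmatrix}M(\sigma)&M(\sigma)p\\ c^H&0\end{bmatrix},\qquad
L-J_*=\begin{bmatrix}M(\sigma)\\ 0\end{bmatrix}
\begin{bmatrix}G&p-q\end{bmatrix}.
\end{equation}
For $r\in\CC^n$, the system
$L\left[\begin{smallmatrix}y\\ t\end{smallmatrix}\right]
=\left[\begin{smallmatrix}M(\sigma)r\\ 0\end{smallmatrix}\right]$
says that $y+tp=r$ and $c^Hy=0$. Its unique solution is $t=c^Hr/c^Hp$,
$y=r-tp$. Thus $L$ is invertible, and Lemma~\ref{lem:main} gives
\[
A=\begin{bmatrix}I-pc^H/c^Hp\\ c^H/c^Hp\end{bmatrix}
\begin{bmatrix}G&p-q\end{bmatrix}.
\]
This is $A_1$ for $p=q_0$ and $A_2$ for $p=q$.
\end{proof}

The formula of Jarlebring and Michiels, which is an input to the proof in
\cite{JKM}, now comes out as a consequence.

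\begin{corollary}[Convergence factor of residual inverse iteration]
\label{cor:B}
Suppose that $M(\sigma)$ is invertible and $c^Hq\neq0$. Then $A_2$ has the
same nonzero eigenvalues as
\[
B=PM(\sigma)^{-1}\bigl[M(\sigma)-M(\lambda)
+\alpha M'(\lambda)v\,w_\sigma^HM(\lambda)\bigr].
\]
Hence QN2 and QN3 have convergence factor $\rho(B)$.
\end{corollary}

\begin{proof}
We have $B=P\bigl(G+\alpha qc^H(I-G)\bigr)=P(QG+\alpha qc^H)$. Both $P$ and
$Q$ are projectors onto $\ker c^H$. So $B$ and $QG$ both map $\CC^n$ into
$\ker c^H$, and they agree on that subspace. Their nonzero eigenvalues
therefore coincide, and by \eqref{eq:A12} these are the nonzero eigenvalues of
$A_2$.
\end{proof}

\begin{remark}[Relation to the printed statements]\label{rem:A1}
The matrices $A_2$ and $B$ are those in \cite[(3.6), (3.7)]{JKM}. In
\cite[(3.2)]{JKM} the last column of $A_1$ has the entries $Q_0q$ and
$\alpha_0c^Hq$. This is a slip: the product \cite[(3.5b)]{JKM}, from which it
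is derived, equals our $A_1$. As a check, for $n=1$ and $c=x_0=1$, QN1 is the
chord method, whose error is multiplied to first order by
$1-M'(\lambda)/M'(\sigma)=1-\alpha_0c^Hq$.

Algorithms 1 and 2 of \cite{JKM} implement QN1 and QN2 when $c^Hx_0=1$. For
other $x_0$ they do so with the constant $1$ in $F$ replaced by $c^Hx_0$. The
proof of Theorem~\ref{thm:QN123} does not depend on this constant.
\end{remark}

\subsection{Quadratic convergence of QN4}\label{sec:QN4}

Let $N:=\ker M(\lambda)$ and $m:=\dim N$. The eigenvalue $\lambda$ is
semisimple if $\det M$ has a zero of order exactly $m$ at $\lambda$, and simple
if in addition $m=1$. We use the standard fact that, at a semisimple
eigenvalue,
\begin{equation}\label{eq:nochain}
M'(\lambda)v\notin\operatorname{range}M(\lambda).
\end{equation}
To see this, suppose that $M(\lambda)y+M'(\lambda)v=0$. Take a basis
$v,v_2,\dots,v_n$ of $\CC^n$ whose first $m$ vectors span $N$. The first
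column of $M(z)\,[\,v+(z-\lambda)y,\,v_2,\dots,v_n\,]$ vanishes at $\lambda$
to order at least two, and the next $m-1$ columns to order at least one. Then
$\det M$ vanishes to order at least $m+1$, a contradiction.

\begin{theorem}[Local convergence of QN4]\label{thm:QN4}
Suppose that the iterates of QN4 converge to the eigenpair $(\lambda,v)$ and
that $\lambda$ is semisimple. Then
\begin{equation}\label{eq:quad}
|\mu_{k+1}-\lambda|+\operatorname{dist}(x_{k+1},N)=\OO(|\mu_k-\lambda|^2).
\end{equation}
If $\lambda$ is simple, then
$\|e_{k+1}\|=\OO(|\mu_k-\lambda|^2)=\OO(\|e_k\|^2)$.
\end{theorem}

\begin{proof}
Let $y_k$ be the orthogonal projection of $x_k$ onto $N^\perp$. Apply the
expansion
$M(\lambda)=M(\mu_k)+(\lambda-\mu_k)M'(\mu_k)+\OO(|\mu_k-\lambda|^2)$
to $x_{k+1}$ and use \eqref{eq:SLP}. This gives
\[
M(\lambda)y_{k+1}+(\mu_{k+1}-\lambda)M'(\mu_k)x_{k+1}=\OO(|\mu_k-\lambda|^2).
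\]
The linear maps $(y,t)\mapsto M(\lambda)y+tM'(\mu_k)x_{k+1}$ on
$N^\perp\times\CC$ converge to $(y,t)\mapsto M(\lambda)y+tM'(\lambda)v$, which
is injective by \eqref{eq:nochain}. They are therefore uniformly bounded below
for large $k$, and \eqref{eq:quad} follows. If $\lambda$ is simple, then $P$
annihilates $N=\operatorname{span}\{v\}$, so
$x_{k+1}-v=Px_{k+1}=Py_{k+1}=\OO(|\mu_k-\lambda|^2)$.
\end{proof}

This completes the proof of the main result.

\section{Interpretation of the convergence results}\label{sec:interp}

We add two complements. Neither is used in Section~\ref{sec:conv}.

\subsection{Dependence on the shift}

In \cite[Section~4]{JKM}, Keldysh's theorem is used to show that QN2 and QN3
are fast when the shift is close to a simple eigenvalue. This can also be seen
from the form $A_2=L^{-1}(L-J_*)$.

\begin{corollary}\label{cor:shift}
Let $\lambda$ be a simple eigenvalue with eigenvector $v$, and fix $c$ with
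$c^Hv=1$. Then $A_2$ is defined for all $\sigma\neq\lambda$ close to
$\lambda$, and $\rho(A_2)\le\|A_2\|=\OO(|\sigma-\lambda|)$ as
$\sigma\to\lambda$.
\end{corollary}

\begin{proof}
If $(y,t)$ is a null vector of $J_*$, then $t=0$ by \eqref{eq:nochain}. So $y$
is a multiple of $v$ with $c^Hy=0$, and $y=0$. Thus $J_*$ is invertible. For
$\sigma\ne\lambda$ close to $\lambda$, so is $M(\sigma)$, and the matrix $L$
in \eqref{eq:L} with $p=q$ satisfies
$\|L-J_*\|=\|M(\sigma)-M(\lambda)\|=\OO(|\sigma-\lambda|)$. Hence $L^{-1}$
exists and stays bounded. Moreover $c^Hq\neq0$, since otherwise $(q,-1)$ would
be a null vector of $L$. Finally, $\|A_2\|\le\|L^{-1}\|\,\|L-J_*\|$.
\end{proof}

\subsection{The vector iterates of QN4 at a multiple eigenvalue}
\label{sec:semisimple}

Recall that convergence is Q-quadratic if $\|e_{k+1}\|=\OO(\|e_k\|^2)$, and
R-quadratic if $\|e_k\|=\OO(\theta^{2^k})$ for some $\theta\in(0,1)$. The
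first implies the second. Theorem~3.4 of \cite{JKM} asserts quadratic
convergence of the pairs $(\mu_k,x_k)$ at every semisimple eigenvalue, but its
proof assumes that $J_*$ is invertible, which fails when $m\ge2$. The assertion
itself is false in both senses. In the next two examples $c=v=(1,0)^T$, and
$\lambda=0$ is semisimple with $m=2$.

\begin{example}[Sublinear convergence]\label{ex:slow}
Let $M(z)=(z+z^2)I_2$ and
\[
\mu_0=1,\qquad \mu_{k+1}=\frac{\mu_k^2}{1+2\mu_k},\qquad
x_k=\Bigl(1,\frac1{k+1}\Bigr)^T.
\]
The matrix in \eqref{eq:SLP} is zero, so these are iterates of QN4. They
converge to $(0,v)$, but $\|e_k\|\ge1/(k+1)$.
\end{example}

Here the linear problem does not determine $x_{k+1}$. Q-quadratic convergence
can fail even when it does.

\begin{example}[Nonmonotone convergence]\label{ex:alt}
Let
\[
M(z)=\begin{bmatrix}z+z^3&z^2\\ 0&z-z^3\end{bmatrix}.
\]
With $s=\mu_k$ and $t=\mu_{k+1}$, the matrix in \eqref{eq:SLP} is
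\[
\begin{bmatrix}(1+3s^2)t-2s^3&s(2t-s)\\ 0&(1-3s^2)t+2s^3\end{bmatrix}.
\]
For small $s\neq0$ it is singular for two distinct values of $t$, each with a
unique normalized null vector:
\[
t=\frac{2s^3}{1+3s^2},\quad x=\begin{bmatrix}1\\0\end{bmatrix};
\qquad\qquad
t=\frac{-2s^3}{1-3s^2},\quad x=\begin{bmatrix}1\\ \eta\end{bmatrix},
\]
where $\eta=2t/(s^2-2st)=-4s+\OO(|s|^3)$. Start from a small $\mu_0\neq0$ and
alternate between the two choices. The iterates converge to $(0,v)$. Whenever
$(\mu_k,x_k)$ comes from the first choice we have $\|e_k\|=|\mu_k|$, and
$\|e_{k+1}\|/\|e_k\|\to4$ along these $k$.
\end{example}

The examples leave open only R-quadratic convergence under a uniqueness
assumption, and this does hold. We use the following form of Puiseux's theorem,
combined with Weierstrass preparation \cite[Chapters~6--7]{Fischer}. If
$f\not\equiv0$ is holomorphic near the origin of $\CC^2$ and $f(0,0)=0$, then
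the zeros $(s,t)$ of $f$ near the origin with $s\neq0$ lie on finitely many
curves $(s,t)=(\tau^\ell,g(\tau))$. For each curve, $\ell$ is a positive
integer and $g$ is holomorphic near $0$ with $g(0)=0$.

\begin{proposition}\label{prop:R}
Suppose that the iterates of QN4 converge to the eigenpair $(\lambda,v)$ and
that $\lambda$ is semisimple. Suppose also that, for all large $k$, $x_{k+1}$
is the only vector that solves \eqref{eq:SLP} for the given $\mu_k$ and
$\mu_{k+1}$. Then $(\mu_k,x_k)$ converges R-quadratically.
\end{proposition}

\begin{proof}
By \eqref{eq:quad}, $\delta_k:=\mu_k-\lambda$ tends to zero Q-quadratically,
hence R-quadratically. It is therefore enough to show that
$\|x_{k+1}-v\|=\OO(|\delta_k|^{1/\ell})$ for some positive integer $\ell$. If
$\delta_k=0$ and $k$ is large, then $\delta_{k+1}=0$, and $x_{k+1}=v$ by
uniqueness. So we need only consider those $k$ with $\delta_k\neq0$.

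Let $T(s,t):=M(\lambda+s)+(t-s)M'(\lambda+s)$. The points
$(\delta_k,\delta_{k+1})$ are zeros of $\det T$, and $\det T\not\equiv0$
because $T(s,s)=M(\lambda+s)$. For large $k$ they lie on finitely many Puiseux
curves. It suffices to treat one curve that contains them for infinitely many
$k$, with parameters $\tau_k\to0$, $\tau_k\ne0$. The linear system
\[
T(\tau^\ell,g(\tau))\,x=0,\qquad c^Hx=1
\]
has coefficients that are holomorphic in a disk around $\tau=0$. By uniqueness
it has full column rank at $\tau=\tau_k$. Hence one of its $n\times n$ minors
is not identically zero, and so is nonzero for all small $\tau\neq0$. Cramer's
rule for the corresponding rows gives $x_{k+1}=\xi(\tau_k)$ for large $k$,
where $\xi$ is meromorphic near $0$. Since $\xi(\tau_k)\to v$, the function
$\xi$ has no pole at $0$ and $\xi(0)=v$. Thus
$\|x_{k+1}-v\|=\OO(|\tau_k|)=\OO(|\delta_k|^{1/\ell})$.
\end{proof}

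\section{Conclusions}

Along a convergent sequence of QN1, QN2 or QN3, the first-order behavior is
determined by the limit of the approximate Jacobian matrices, as long as this
limit is invertible. Whether the method is explicit or implicit plays no role.
This explains why QN2 and residual inverse iteration have the same convergence
factor. For QN4, a single Taylor expansion covers simple and semisimple
eigenvalues, with the vector error measured against the eigenspace. At a
multiple semisimple eigenvalue, fast convergence within the eigenspace requires
a further assumption, such as the uniqueness in Proposition~\ref{prop:R}.

\end{document}
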